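# On the Rate Functions for Which MIMO Secrecy Rate Maximization Has a Unique Stationary Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a sum power constraint, the secrecy rate of the multiple-input multiple-output (MIMO) Gaussian wiretap channel is known to have a single Karush–Kuhn–Tucker (KKT) point whenever a positive rate is possible. We determine how far this property extends when the Shannon rate $\ln(1+x)$ of each eigenmode is replaced, at both receivers, by a $C^2$ function $\varphi$ with $\varphi'>0$ and $\varphi''<0$. The property holds for all channels if and only if $\varphi'(x)$ is an operator decreasing function of $x\varphi'(x)$. For every other such $\varphi$, we construct a channel with a local maximizer that is not global. In particular, a Rayleigh, Rician or Nakagami gain common to both links can create such a maximizer with two antennas per node. If only the legitimate receiver's rate is replaced, then all KKT points of all channels are globally optimal if and only if $e^{\varphi}$ is concave.

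## I. Introduction

Physical layer security goes back to Wyner's wiretap channel (WTC) [1]. For the MIMO Gaussian WTC, the secrecy capacity is the maximum of a difference of two log-determinants over the input covariance [2]–[4]. This difference is not concave in general. Numerical work has therefore used local methods [5] or a minimax reformulation [6].

Mukherjee, Kumar, Jorswieck, Ottersten and Tran [7] showed that local methods suffice: under a sum power constraint, the KKT point is unique whenever the secrecy capacity is positive. Lau, Nair and Yao [8] proved uniqueness of local maximizers for related log-determinant problems. In contrast, experiments on discrete wiretap channels exhibit several local maxima [9].

The proof in [7] rests on a resolvent identity that is special to the logarithm. Other functions of the eigenmode signal-to-noise ratios (SNRs) arise when the rate is averaged over an unknown gain, or when the criterion is mean-square error. We ask which of them retain a unique KKT point. Within the class of $C^2$ functions with $\varphi'>0$ and $\varphi''<0$, and under a sum power constraint, our contributions are the following.

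- We give a necessary and sufficient condition for the theorem of [7] to hold with $\varphi$ at both receivers. An infinite-dimensional family of functions satisfies it.
- Whenever the condition fails, we construct a *spurious* local maximizer, meaning one that is not global.
- We apply the condition to a scalar fading gain common to both links. It fails for every positive gain that can be arbitrarily small. It also fails for an average of the objective of [7] at two distinct SNRs, however close.
- We find the exact condition when the eavesdropper keeps the Shannon rate.

The sufficiency proof borrows channel enhancement from [10], [4] and the mountain pass argument from [11]. It compares Hessians through left and right multiplication operators, as in the theory of monotone metrics [12]. To our knowledge, the characterizations and the construction are new.

*Notation:* $X^\dagger$, $|X|$ and $\|X\|$ are the conjugate transpose, determinant and Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$. Scalar functions act on Hermitian matrices through their eigenvalues. A function $h$ is *decreasing of order $n$* on an interval if $S\preceq T$ implies $h(S)\succeq h(T)$ for all $n\times n$ Hermitian matrices with spectra in that interval. It is *operator decreasing* if this holds for every $n$.

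## II. System Model and Secrecy Rate Problem

Alice, Bob and Eve have $N_t$, $N_r$ and $N_e$ antennas. The complex channel matrices of Bob and Eve are $H$ and $G$, and both noises have identity covariance.

A *rate function* is a function $\varphi\in C^2[0,\infty)$ with $\varphi(0)=0$, and with $\varphi'>0$ and $\varphi''<0$ on $[0,\infty)$. By rescaling the channels we assume $\varphi'(0)=1$. For a channel matrix $F$, let $R_F(Q)=\operatorname{tr}\varphi(FQF^\dagger)$. For $P>0$, we study

$$\max_{Q\in\mathcal Q}\ C(Q)=R_H(Q)-R_G(Q),\qquad \mathcal Q=\{Q\succeq0:\operatorname{tr}Q\le P\}.\tag{1}$$

The choice $\varphi(x)=\ln(1+x)$ is the problem of [7]. For other choices we treat (1) as a covariance design problem and make no claim about capacity.

We use three standard facts [13]:

- $f(XX^\dagger)X=Xf(X^\dagger X)$ for any function $f$.
- $R_F(Q)=\operatorname{tr}\varphi(Q^{1/2}F^\dagger FQ^{1/2})$ is nondecreasing in $F^\dagger F$.
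- $\operatorname{tr}\varphi(X)\le\sum_i\varphi(X_{ii})$ for $X\succeq0$.

Define the positive continuous function

$$w(x,y)=-\frac{\varphi'(x)-\varphi'(y)}{x-y},\qquad w(x,x)=-\varphi''(x),\qquad x,y\ge0.$$

After $\varphi$ is extended to a $C^2$ function on $\mathbb R$, the function $R_F$ is $C^2$ [14]. Its gradient and negative Hessian are

$$\nabla R_F(Q)=F^\dagger\varphi'(FQF^\dagger)F,\qquad \mathcal N_F(Q;\Delta)=\sum_{i,j}w(x_i,x_j)\,|u_i^\dagger F\Delta F^\dagger u_j|^2,\tag{2}$$

where the $u_i$ are orthonormal eigenvectors of $FQF^\dagger$ with eigenvalues $x_i$. A matrix $Q\in\mathcal Q$ is a KKT point of (1) if

$$\nabla C(Q)=\lambda I-Z,\quad \lambda\ge0,\quad Z\succeq0,\quad ZQ=0,\quad\lambda(\operatorname{tr}Q-P)=0\tag{3}$$

for some $\lambda$ and $Z$. Every local maximizer is a KKT point.

## III. Uniqueness of the KKT Point of (1)

Let $\theta(x)=x\varphi'(x)$. If $\theta$ is strictly increasing, define $h$ on $(0,\theta(\infty))$ by

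$$\varphi'(x)=h(\theta(x)).\tag{4}$$

We call $\varphi$ *admissible* if $\theta$ is strictly increasing and $h$ is operator decreasing.

**Theorem 1.** *Let $\varphi$ be a rate function.*

*(a) If $\varphi$ is admissible, then for all $H,G,P$ every KKT point of (1) is globally optimal. The KKT point is unique if $H^\dagger H\not\preceq G^\dagger G$.*

*(b) If $\varphi$ is not admissible, then (1) has a spurious local maximizer for some $H,G,P$ with $H^\dagger H\not\preceq G^\dagger G$.*

*(c) Suppose $\theta$ is strictly increasing and $h$ is not decreasing of order $n$. Then there is $\delta>0$ such that, for every $k\ge1$, the channel in (b) can be chosen with $k(n+1)$ antennas per node and a strict local maximizer at least $k\delta$ below the optimum.*

The Shannon rate has $h(t)=1-t$, so (a) contains the theorem of [7]. More generally, any nonzero finite positive measure $\mu$ with compact support in $[0,\infty)$ gives the operator decreasing function

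$$h(t)=1-\int \frac{t}{1+st}\,d\mu(s).$$

The equations $x=t/h(t)$ and $\varphi'(x)=h(t)$, taken where $h>0$, then define an admissible $\varphi$. On the other hand, no bounded $\varphi$ is admissible, since an increasing $\theta$ forces $\varphi(x)\ge\theta(1)\ln x$. This excludes the mean-square error criterion $\varphi(x)=x/(1+x)$.

We prove (a) in this section, and (b) and (c) in Section IV.

### A. A Matrix Inequality

For $x,y>0$ put

$$\tau(x)=\frac1{\theta(x)},\qquad v(x)=\frac1{1-\varphi'(x)}=\frac{1}{x\,w(x,0)},\qquad\Gamma(x,y)=\frac1{xy\,w(x,y)}.$$

Let $A=\sum_i a_i\Pi_i$ and $B=\sum_j b_j\Pi'_j$ be spectral decompositions of positive definite $n\times n$ matrices. Define positive definite operators on $\mathbb C^{n\times n}$ by

$$\mathcal T_{A,B}E=\sum_{i,j}\Gamma(a_i,b_j)\Pi_iE\Pi'_j,\qquad\mathcal T_A=\mathcal T_{A,A}.$$

These operators are inverse Hessians. Indeed, with $A=Q^{1/2}F^\dagger FQ^{1/2}$, formula (2) gives

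$$Q^{1/2}\nabla R_F(Q)Q^{1/2}=\theta(A),\qquad \mathcal N_F(Q;Q^{1/2}EQ^{1/2})=\langle E,\mathcal T_A^{-1}E\rangle.\tag{5}$$

The first identity holds for all $Q\succeq0$. The second holds for Hermitian $E$ when $A\succ0$.

A pair $(A,B)$ of positive definite matrices is *ordered* if $\theta(A)\succ\theta(B)$. It is *stable* if it is ordered and also satisfies $\mathcal T_B\succ\mathcal T_A$ and $v(B)\succ v(A)$. Both directions of Theorem 1 depend on the inequality

$$\Gamma(B,y)-\Gamma(A,y)\succeq v(y)\bigl(\tau(B)-\tau(A)\bigr)\quad\text{for all }y>0.\tag{6}$$

**Lemma 1.** *If $\varphi$ is admissible, every ordered pair satisfies (6).*

*Proof:* We have $\Gamma(x,y)=(1/x-1/y)/(\varphi'(x)-\varphi'(y))$. Substituting $\varphi'=1-1/v$ and $1/x=\tau(x)\varphi'(x)$ yields

$$\Gamma(x,y)=v(y)\tau(x)+(v(y)-1)\bigl[v(y)D(x,y)-\tau(y)\bigr],\qquad D(x,y)=\frac{\tau(x)-\tau(y)}{v(x)-v(y)},\tag{7}$$

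with $D(y,y)$ defined by continuity. Since $v>1$, it suffices to prove $D(B,y)\succeq D(A,y)$.

Write $v=V\circ\tau$, where $V(s)=1/(1-h(1/s))$. This function is positive, nonconstant and operator increasing on $(s_0,\infty)$, with $s_0=1/\theta(\infty)$. Loewner's representation [13, Ch. V] gives

$$V(s_0+r)=\alpha+\beta r+\int_{(0,\infty)}\frac{r}{r+t}\,d\mu(t),$$

where $\alpha,\beta\ge0$ and $\mu$ is a positive measure. Hence

$$\frac{V(s_0+r)-V(s_0+r')}{r-r'}=\beta+\int\frac{t\,d\mu(t)}{(r+t)(r'+t)}.$$

For fixed $r'$, this is positive and operator decreasing in $r$. Its reciprocal is therefore operator increasing. Thus $D(x,y)$ is an operator increasing function of $\tau(x)$, and the claim follows from $\tau(B)\succ\tau(A)$. ∎

**Lemma 2.** *For any rate function, an ordered pair satisfying (6) is stable. More precisely, for all $E\in\mathbb C^{n\times n}$,*

$$\langle E,(\mathcal T_B-\mathcal T_A)E\rangle\ge\operatorname{tr}\bigl(E^\dagger v(A)E\,(\tau(B)-\tau(A))\bigr),\tag{8}$$

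*and*

$$v(B)-v(A)\succeq\frac{\tau(B)-\tau(A)}{|\varphi''(0)|}.\tag{9}$$

*Proof:* Since $\Gamma$ is symmetric,

$$(\mathcal T_B-\mathcal T_{A,B})E=\sum_j[\Gamma(B,b_j)-\Gamma(A,b_j)]E\Pi_j',$$

$$(\mathcal T_{A,B}-\mathcal T_A)E=\sum_i\Pi_iE[\Gamma(B,a_i)-\Gamma(A,a_i)].$$

Take inner products with $E$ and apply (6). The first is nonnegative, and the second is at least the right side of (8).

For (9), multiply (6) by $y$ and let $y\to0$. Then $y\Gamma(x,y)\to v(x)$ and $yv(y)\to1/|\varphi''(0)|$. ∎

### B. Proof of Theorem 1(a)

Let $(Q,Z,\lambda)$ satisfy (3). We enhance Bob's channel to

$$F=\begin{bmatrix}H\\ Z^{1/2}\end{bmatrix}.$$

Then $R_F\ge R_H$ on $\mathcal Q$. Since $ZQ=0$ and $\varphi'(0)=1$,

$$R_F(Q)=R_H(Q),\qquad\nabla R_F(Q)=\nabla R_H(Q)+Z=\nabla R_G(Q)+\lambda I.\tag{10}$$

Put $A=Q^{1/2}F^\dagger FQ^{1/2}=Q^{1/2}H^\dagger HQ^{1/2}$ and $B=Q^{1/2}G^\dagger GQ^{1/2}$.

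*The case $\lambda=0$.* By (5) and (10), $\theta(A)=\theta(B)$, so $A=B$. From (2),

$$\nabla R_F(Q)Q^{1/2}=F^\dagger FQ^{1/2}\varphi'(A),$$

$$\nabla R_F(Q)=F^\dagger F-F^\dagger FQ^{1/2}w(A,0)Q^{1/2}F^\dagger F,$$

and likewise for $G$. The first identity gives $F^\dagger FQ^{1/2}=G^\dagger GQ^{1/2}$. The second then gives $F^\dagger F=G^\dagger G$. Therefore $H^\dagger H\preceq G^\dagger G$ and $C\le0$ on $\mathcal Q$. As $C(Q)=0$, the point $Q$ is globally optimal.

*The case $\lambda>0$.* Now $\operatorname{tr}Q=P$ and $\operatorname{tr}\theta(A)-\operatorname{tr}\theta(B)=\lambda P>0$. Hence $H^\dagger H\not\preceq G^\dagger G$. We claim that

$$\mathcal N_F(Q;\Delta)>\mathcal N_G(Q;\Delta)\quad\text{for every Hermitian }\Delta\ne0.\tag{11}$$

Choose $\alpha>0$ with $\nabla R_F(Q)\succ(1+\alpha)\nabla R_G(Q)$. In particular, $F$ has full column rank. For small $\epsilon>0$, this strict inequality persists when we replace $Q$ by $Q+\epsilon I$ and append the rows $\epsilon I$ to $G$.

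The corresponding matrices $A_\epsilon,B_\epsilon$ are positive definite, with spectra in an interval $(0,L]$ independent of $\epsilon$. By (5), they form an ordered pair and $\tau(B_\epsilon)-\tau(A_\epsilon)\succeq\alpha\tau(A_\epsilon)$. For $x,y\in(0,L]$,

$$\frac{v(x)\tau(y)}{\Gamma(x,y)}=\frac{w(x,y)}{w(x,0)\varphi'(y)}\ge c:=\frac{\min_{[0,L]^2}w}{\max_{[0,L]^2}w}>0.$$

Lemma 1 and (8) thus give $\mathcal T_{B_\epsilon}\succeq(1+\alpha c)\mathcal T_{A_\epsilon}$. We invert, apply (5), and let $\epsilon\to0$ to obtain

$$\mathcal N_G(Q;\Delta)\le\frac{\mathcal N_F(Q;\Delta)}{1+\alpha c}.$$

Since $F\Delta F^\dagger\ne0$, we have $\mathcal N_F(Q;\Delta)>0$. This proves (11).

For small $\Delta\neq0$ with $Q+\Delta\in\mathcal Q$, we have $\operatorname{tr}\Delta\le0$. Taylor expansion of the upper bound $R_F-R_G$ gives

$$C(Q+\Delta)-C(Q)\le\lambda\operatorname{tr}\Delta-\tfrac12\bigl[\mathcal N_F(Q;\Delta)-\mathcal N_G(Q;\Delta)\bigr]+o(\|\Delta\|^2)<0.$$

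So $Q$ is a strict local maximizer.

If $H^\dagger H\preceq G^\dagger G$, only the first case occurs, and every KKT point is optimal. Otherwise only the second case occurs, and every KKT point is a strict local maximizer. The Appendix shows that there is then only one KKT point. It must be the global maximizer. ∎

## IV. Construction of Spurious Local Maximizers

### A. Adding One Antenna

We start from a stable pair that violates (6) and add an antenna that Bob and Eve hear almost equally well. Giving it very little power reduces the objective. A stronger stream on it increases the objective, if that stream is suitably correlated with the other antennas.

**Lemma 3.** *Let $\theta$ be strictly increasing, and suppose a stable $n\times n$ pair $(A,B)$ violates (6). Then the conclusion of Theorem 1(c) holds for this $n$.*

*Proof:* Fix $y>0$ at which (6) fails, and put

$$M=\theta(A)-\theta(B)\succ0,\qquad K=\Gamma(A,y)+v(y)(\tau(B)-\tau(A))\succ0.$$

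Since $K\not\preceq\Gamma(B,y)$, we have $\Gamma(B,y)^{-1}\not\preceq K^{-1}$. Hence some vector $z$ satisfies

$$\gamma:=z^\dagger K\Gamma(B,y)^{-1}Kz-z^\dagger Kz>0.$$

Set $e=v(y)z$ and $f=\Gamma(A,y)z-\tau(A)e$. For $X\in\{A,B\}$, let $\zeta_X=f+\tau(X)e$. Then

$$\zeta_A=\Gamma(A,y)z,\qquad\zeta_B=Kz.\tag{12}$$

For small $\epsilon>0$, define

$$F_X=\begin{bmatrix}X^{1/2}&\epsilon X^{1/2}\tau(X)e\\0&\sqrt{1-\epsilon^2e^\dagger\tau(X)e}\end{bmatrix},\qquad W=\begin{bmatrix}M&0\\0&m\end{bmatrix},\qquad m=\frac{\epsilon^2\gamma}2.\tag{13}$$

Our instance is $H=F_AW^{-1/2}$, $G=F_BW^{-1/2}$ and $P=\operatorname{tr}M$. After a congruence by $W^{1/2}$, problem (1) becomes the maximization of

$$\widehat C=R_{F_A}-R_{F_B}\quad\text{over}\quad Q\succeq0,\ \operatorname{tr}(WQ)\le\operatorname{tr}M.$$

We show that $Q_0=\operatorname{diag}(I_n,0)$ is a strict local maximizer and is not global.

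*Local optimality.* We have $F_XQ_0F_X^\dagger=\operatorname{diag}(X,0)$. By (2),

$$\nabla R_{F_X}(Q_0)=\begin{bmatrix}\theta(X)&\epsilon e\\ \epsilon e^\dagger&1\end{bmatrix},\qquad\nabla\widehat C(Q_0)=\begin{bmatrix}M&0\\0&0\end{bmatrix}.$$

At $\epsilon=0$, every Hermitian $\Delta$ with $\Delta_{22}=0$ satisfies

$$\mathcal N_{F_X}(Q_0;\Delta)=\langle\Delta_{11},\mathcal T_X^{-1}\Delta_{11}\rangle+2\Delta_{12}^\dagger v(X)^{-1}\Delta_{12}.$$

By stability, the Hessian of $\widehat C$ is negative definite on this subspace. By continuity, it remains so for small $\epsilon>0$.

Fix such an $\epsilon$. A feasible displacement has $\Delta_{22}\ge0$ and $\operatorname{tr}(M\Delta_{11})\le-m\Delta_{22}$. Hence, for some $c>0$,

$$\widehat C(Q_0+\Delta)-\widehat C(Q_0)\le-m\Delta_{22}-c\|\Delta\|^2+O(\|\Delta\|\Delta_{22})+o(\|\Delta\|^2).\tag{14}$$

This is negative for small $\Delta\ne0$.

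*A better point.* Define $\eta$ by $\eta\operatorname{tr}M=y(f^\dagger Mf+\gamma/2)$, and let

$$Q_1=UU^\dagger,\qquad U=\begin{bmatrix}\sqrt{1-\eta\epsilon^2}\,I_n&\epsilon\sqrt y\,f\\0&\sqrt y\end{bmatrix}.$$

This point is feasible, because

$$\operatorname{tr}(WQ_1)=(1-\eta\epsilon^2)\operatorname{tr}M+\epsilon^2yf^\dagger Mf+my=\operatorname{tr}M.$$

Direct multiplication gives

$$U^\dagger F_X^\dagger F_XU=\begin{bmatrix}(1-\eta\epsilon^2)X&\epsilon\sqrt y\,X\zeta_X\\ \epsilon\sqrt y\,\zeta_X^\dagger X&y+\epsilon^2y\bigl(\zeta_X^\dagger X\zeta_X-e^\dagger\tau(X)e\bigr)\end{bmatrix}+O(\epsilon^3).$$

Expanding $\operatorname{tr}\varphi$ around $\operatorname{diag}(X,y)$ by (2), we obtain

$$R_{F_X}(Q_1)=\operatorname{tr}\varphi(X)+\varphi(y)+\epsilon^2\bigl[yJ_X-\eta\operatorname{tr}\theta(X)\bigr]+o(\epsilon^2),$$

where

$$J_X=\zeta_X^\dagger\bigl[\varphi'(y)X-X^2w(X,y)\bigr]\zeta_X-\varphi'(y)e^\dagger\tau(X)e.$$

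The scalar identity $x\varphi'(y)-x^2w(x,y)=\theta(x)-1/\Gamma(x,y)$ turns this into

$$J_X=f^\dagger\theta(X)f+2\operatorname{Re}f^\dagger e+\frac{e^\dagger\tau(X)e}{v(y)}-\zeta_X^\dagger\Gamma(X,y)^{-1}\zeta_X.$$

By (12), $J_A-J_B=f^\dagger Mf+\gamma$. Consequently, for small $\epsilon$,

$$\delta:=\widehat C(Q_1)-\widehat C(Q_0)=\tfrac12\epsilon^2y\gamma+o(\epsilon^2)>0.$$

Since $\theta$ is strictly increasing and $\theta(A)\succ\theta(B)$, the sorted eigenvalues of $A$ exceed those of $B$. Thus $\widehat C(Q_0)>0$, which implies $H^\dagger H\not\preceq G^\dagger G$.

*Taking $k$ copies.* Tensor $F_A,F_B,W,Q_0,Q_1$ with $I_k$ and multiply $P$ by $k$. The gap becomes $k\delta$.

Write a displacement as $\sum_l\Delta_l\otimes E_l$, where the $E_l$ form an orthonormal basis of the Hermitian $k\times k$ matrices. By (2), the new Hessian is the sum of the old Hessians at the $\Delta_l$. It is therefore negative definite on displacements whose lower right $k\times k$ block vanishes. For a feasible displacement that block is positive semidefinite, so (14) holds with its trace in place of $\Delta_{22}$. ∎

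### B. Proof of Theorem 1(b) and (c)

Suppose $\theta$ is strictly increasing and $h$ is not decreasing of order $n$. There are $n\times n$ matrices $S\preceq T$ with $h(T)\not\preceq h(S)$. By continuity we may assume $S\prec T$.

Put $A=\theta^{-1}(T)$ and $B_0=\theta^{-1}(S)$. The pair $(A,tB_0)$ is ordered for all $t\in(0,1]$, because $\theta(tB_0)\preceq\theta(B_0)$. It is stable for small $t$, since all eigenvalues of $\mathcal T_{tB_0}$ and $v(tB_0)$ tend to infinity as $t\to0$. It is not stable at $t=1$, since $v(B_0)\succ v(A)$ would imply $h(T)\prec h(S)$.

Stability is an open condition, so there is a smallest $t_*>0$ at which it fails. If (6) held for every $t<t_*$, it would hold at $t_*$ by continuity. Lemma 2 would then make $(A,t_*B_0)$ stable, a contradiction. Hence some stable pair violates (6), and Lemma 3 proves (c).

It remains to prove (b) when $\theta$ is not strictly increasing. There are two cases.

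First, suppose $\lambda:=\theta(a)-\theta(b)>0$ for some $0<a<b$. Take $H=\operatorname{diag}(\sqrt a,\sqrt{\lambda/2})$, $G=\operatorname{diag}(\sqrt b,0)$ and $P=1$. With $q=Q_{11}$,

$$C(Q)\le\varphi(aq)-\varphi(bq)+\tfrac\lambda2(1-q).$$

Equality holds at $Q=\operatorname{diag}(1,0)$, and the right side has derivative $\lambda/2>0$ at $q=1$. This point is therefore a local maximizer. Its value is negative, whereas $C(0)=0$.

Otherwise, $\theta$ equals a constant $\theta_0$ on an open interval. There $\varphi(x)=\theta_0\ln x+\text{const}$. Choose $a<b$ in the interval, and take $H=\operatorname{diag}(\sqrt a,\sqrt b)$, $G=\operatorname{diag}(\sqrt b,\sqrt a)$ and $P=2$. Then $C$ vanishes identically near $I$, whereas $C(\operatorname{diag}(0,1))>0$.

In both cases $H^\dagger H-G^\dagger G$ is indefinite. ∎

## V. Fading and Unequal Rate Functions

### A. A Gain Common to Both Links

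Let $\rho>0$ be a random power gain with $\mathbb E\rho=1$ and $\mathbb E\rho^2<\infty$. Suppose it multiplies both links and Alice uses one covariance matrix for all its values. The average secrecy rate

$$\mathbb E\bigl[\ln|I+\rho HQH^\dagger|-\ln|I+\rho GQG^\dagger|\bigr]$$

is the objective of (1) for $\varphi(x)=\mathbb E\ln(1+\rho x)$. Here $\theta(x)=\mathbb E[\rho x/(1+\rho x)]$ increases strictly from $0$ to $1$.

**Corollary 1.** *For this rate function, the following hold.*

*(a) If $\mathbb E[1/\rho]>\mathbb E\rho^2$, some channel with two antennas per node has a spurious strict local maximizer.*

*(b) If $\rho$ has at least two atoms, or if $\Pr(\rho<r)>0$ for every $r>0$, some channel has a spurious strict local maximizer.*

*(c) Suppose $\rho$ is bounded, and let $\kappa_1,\kappa_2,\dots$ be the free cumulants of the law whose $j$th moment is $\mathbb E\rho^{j+1}$. Then $\varphi$ is admissible if and only if $[\kappa_{i+j-1}]_{i,j=1}^n\succeq0$ for every $n$.*

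*Proof:* (a) Every scalar pair $a>b>0$ is stable, because $v$ strictly decreases and $1/\Gamma(x,x)=\mathbb E[(\rho x/(1+\rho x))^2]$ strictly increases. Suppose all these pairs satisfy (6). Letting $a\to\infty$ in (9) gives

$$\frac{\varphi'(b)}{1-\varphi'(b)}\ge\frac{1-\theta(b)}{\theta(b)\,\mathbb E\rho^2}.$$

Multiplying by $b$ and letting $b\to\infty$ gives $1\ge\mathbb E[1/\rho]/\mathbb E\rho^2$, a contradiction. Lemma 3 therefore applies with $n=1$.

(b) By Theorem 1(c), it suffices to rule out admissibility. Loewner's theorem [15] states that $h$ is operator decreasing on $(0,1)$ exactly when $-h$ extends to a Pick function analytic across that interval. In that case

$$-h(t)=\alpha+\beta t+\int\Bigl(\frac1{s-t}-\frac s{1+s^2}\Bigr)d\mu(s),\qquad\beta\ge0,\ \mu\ge0.\tag{15}$$

Let $S(y)=\mathbb E[\rho/(y+\rho)]$, which maps the upper half-plane into the lower one. Setting $x=1/y$ in (4) and continuing analytically gives

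$$h(S(y))=yS(y),\qquad\operatorname{Im}y>0.\tag{16}$$

If $\rho_0$ is an atom, then $S(-\rho_0+i\epsilon)\to\infty$ nontangentially as $\epsilon\to0$. By (15), $h(t)/t\to-\beta$ along any such path. Thus (16) forces $\rho_0=\beta$, and there is at most one atom.

We next show that $\rho$ is bounded away from zero. By the theorems of Fatou and Privalov [16], a nonconstant Pick function has finite nonzero nontangential limits almost everywhere on $\mathbb R$. Choose $r\in(0,1)$ so that $h$ has such a limit at $1+r$. Since $h(1-r)>0$ and $h$ has no nonreal zeros, there is $c_1>0$ with $|h(t)/t|\ge c_1$ on the lower semicircle $|t-1|=r$.

By (16), the image under $S$ of the upper half-disc $|y|<c_1$ avoids this semicircle. The image is connected and $S(i\epsilon)\to1$. Hence $|S|<2$ on the half-disc.

From (15), $\operatorname{Im}h(t)=-\ell(t)\operatorname{Im}t$, where $\ell(t)=\beta+\int|s-t|^{-2}d\mu(s)$. There is $c_2>0$ with $\ell(t)\ge2c_2$ for nonreal $|t|\le2$. The imaginary part of (16) reads

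$$\bigl(\ell(S)+\operatorname{Re}y\bigr)(-\operatorname{Im}S)=\operatorname{Im}y\,\operatorname{Re}S.$$

Thus $-\operatorname{Im}S(y)\le2\operatorname{Im}y/c_2$ whenever $|y|<\min(c_1,c_2)$. By Stieltjes inversion, $\Pr(\rho<\min(c_1,c_2))=0$.

(c) The moment series of the stated law is $\mathcal M(z)=\varphi'(-z)$. Its free cumulants are defined by $\mathcal M(z)=1+\sum_j\kappa_j(z\mathcal M(z))^j$ [17]. Comparison with (4) gives $h(-z)=1+\sum_j\kappa_jz^j$ near zero.

A convergent real series of this form extends to a Pick function exactly when all the stated Hankel matrices are positive semidefinite [15]. Since $\theta'>0$, the function $h$ is real analytic on $[0,1)$. Loewner's theorem and analytic continuation complete the proof. ∎

Part (a) covers Rayleigh and Rician fading, for which $\mathbb E[1/\rho]=\infty$. It also covers every Nakagami-$m$ law: the expectation is infinite for $m\le1$, and otherwise equals $m/(m-1)>(m+1)/m=\mathbb E\rho^2$. Two transmit antennas are the minimum, since $C$ is strictly monotone or constant when $N_t=1$.

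Some nonconstant gains are admissible. Let $\nu$ have the Marchenko–Pastur law with mean one and ratio $c\in(0,1)$. Then $p=\mathbb E[1/(\nu+x)]$ satisfies $1/p=x+1/(1+cp)$. For $\rho=(1-c)/\nu$, this gives the operator decreasing function

$$h(t)=\frac{(1-c)(1-t)}{1-c+ct}.$$

### B. An Eavesdropper with the Shannon Rate

We now apply $\varphi$ only to Bob and consider

$$\max_{Q\in\mathcal Q}\ \operatorname{tr}\varphi(HQH^\dagger)-\ln|I+GQG^\dagger|.\tag{17}$$

**Theorem 2.** *Let $\varphi$ be a rate function. If $e^\varphi$ is concave, every KKT point of (17) is globally optimal for all $H,G,P$. Otherwise (17) has a spurious local maximizer for some $H,G,P$.*

*Proof:* Put $\sigma(x)=1/\varphi'(x)-x$. Then $\sigma(0)=1$ and $\sigma'=-(\varphi''+\varphi'^2)/\varphi'^2$. So $e^\varphi$ is concave exactly when $\sigma$ is nondecreasing.

Assume that it is. For each $x_0\ge0$, the sign of the derivative shows that $\varphi(x)-\ln(\sigma(x_0)+x)$ is maximized at $x=x_0$.

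Let $Q_0$ be a KKT point, and put $X_0=HQ_0H^\dagger$ and $N=\sigma(X_0)\succ0$. Fiedler's inequality [18] states that $|N+X|\ge\prod_i(\lambda_i(N)+\lambda_i(X))$ for $X\succeq0$, when both spectra are sorted in the same order. Since $\lambda_i(N)=\sigma(\lambda_i(X_0))$, it follows that

$$\operatorname{tr}\varphi(X)-\ln|N+X|\le\operatorname{tr}\varphi(X_0)-\ln|N+X_0|.$$

Up to a constant, the Shannon secrecy rate of the channels $(N^{-1/2}H,G)$ therefore bounds (17) from above, with equality at $Q_0$. The gradients also agree at $Q_0$, because $\varphi'(X_0)=(N+X_0)^{-1}$. By Theorem 1(a), $Q_0$ maximizes the upper bound, and hence it maximizes (17).

Conversely, suppose $\sigma$ is not nondecreasing. Some $a>0$ has $\sigma(a)>0$ and $\sigma'(a)<0$; if $\sigma$ has a zero, such a point lies before the first one.

Let $u(q)=\varphi(aq)-\ln(1+bq)$. At $b=a/\sigma(a)$, we have $u'(1)=0$ and $u''(1)=a^2(\varphi''(a)+\varphi'(a)^2)>0$. Decrease $b$ slightly, so that $0<u'(1)<\theta(a)$ and $u''(1)>0$. Choose $g>0$ with $\theta(g)=u'(1)$, and take

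$$H=\operatorname{diag}(\sqrt a,\sqrt g\,I_k),\qquad G=[\sqrt b,0,\dots,0],\qquad P=k+1.$$

The objective is at most $J(Q_{11})$, where

$$J(q)=u(q)+k\varphi\bigl(g(P-q)/k\bigr).$$

Equality holds at $Q=\operatorname{diag}(q,\frac{P-q}{k}I_k)$. We have $J'(1)=0$, and $J''(1)=u''(1)+g^2\varphi''(g)/k>0$ for large $k$. The maxima of $J$ on $[0,1]$ and on $[1,P]$ therefore both exceed $J(1)$.

If these maxima are equal, increase $P$ slightly. This raises $J$ by an amount strictly increasing in $q$, which breaks the tie while both maxima stay above $J(1)$. The smaller maximum gives a spurious local maximizer of (17). ∎

By the Cauchy–Schwarz inequality, $\varphi(x)=\mathbb E\ln(1+\rho x)$ satisfies $\varphi''+\varphi'^2\le0$. A scalar gain on Bob's link alone therefore never creates a spurious KKT point, although the same gain on both links can.

## VI. Conclusion

Among $C^2$ rate functions with $\varphi'>0$ and $\varphi''<0$, the uniqueness theorem of [7] holds exactly when $\varphi'(x)$ is an operator decreasing function of $x\varphi'(x)$. Outside this class, even the weaker statement that local maximizers are global is false. Common Rayleigh fading already causes this failure with two antennas per node. When Eve keeps the Shannon rate, the exact condition for global optimality of all KKT points is concavity of $e^\varphi$.

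## Appendix: From Strict Local Maximality to Uniqueness

We use the following form of the mountain pass argument [11]: *if every KKT point of (1) is a strict local maximizer, then there is only one KKT point.*

Let $L>0$ be a Lipschitz constant of $\nabla C$ on $\mathcal Q$. Let $\Phi(Q)$ be the Euclidean projection of $Q+\nabla C(Q)/L$ onto $\mathcal Q$. The map $\Phi$ is continuous, and its fixed points are the KKT points. The projection inequality and the Lipschitz bound give

$$C(\Phi(Q))\ge C(Q)+\tfrac L2\|\Phi(Q)-Q\|^2.\tag{18}$$

Suppose $Q_1\ne Q_2$ are KKT points. The compact connected subsets of $\mathcal Q$ containing both form a nonempty compact family in the Hausdorff metric. Choose a member $\mathcal K$ that maximizes $\min_{\mathcal K}C$, and call this value $c$.

The set $\Phi(\mathcal K)$ belongs to the same family. Hence some $X\in\mathcal K$ satisfies $C(\Phi(X))\le c\le C(X)$. By (18), $\Phi(X)=X$ and $C(X)=c$. So $X$ is a KKT point and therefore a strict local maximizer.

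However, $\mathcal K$ is connected and has more than one point. It thus contains other points arbitrarily close to $X$, and $C\ge c$ at all of them. This is a contradiction. ∎
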